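# Two Hawks, One Narrow Window: The Exact Price of Global Flatness in Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory losses aim to give federated learning a flat global model at one backward pass per step, by distilling from past global models. We determine how much flatness the best possible teacher can guarantee at small local learning rates. With $N$ of $M$ clients per round, $K$ local steps and server learning rate $\eta_g$, the answer depends on $\theta=N(K-1)/(K\eta_g)$. On diagonal linear networks, the worst-case ratio between attainable and optimal global sharpness is exactly $\max\{1,M(1-\theta)/(N-\theta)\}$ if $\theta<1$. It is infinite if $\theta>1$, which includes the usual FedAvg configurations. The lower bounds hold for every teacher, every client schedule and any number of rounds. In the narrow window where the ratio is one, we give an algorithm, `FedAMT`, whose teacher is built from the global trajectory. On every smooth interpolating network, it tracks the subgradient flow of the top eigenvalue of the global Hessian, with no eigengap and as few as two stateless clients per round. Finally, we show that ADMM dual variables remove the obstruction.

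## 1. Introduction

Sharpness-aware minimization (SAM) (Foret et al., 2021) is widely used against data heterogeneity in federated learning (FL) (Qu et al., 2022; Caldarola et al., 2022). It needs a second backward pass, and it acts on local losses. `FedGMT` (Li et al., 2025) addresses both drawbacks with the trajectory loss of Du et al. (2022). Each client distills from a moving average of global models, and ADMM dual variables keep the clients consistent. Since the teacher summarizes many clients, the loss is meant to reduce the sharpness of the *global* objective.

Existing theory does not say whether this is possible. ① The analysis of `FedGMT` bounds gradient norms and makes no statement about sharpness. ② The guarantees that SAM or normalized gradient descent reduce the top Hessian eigenvalue use full batches and an eigengap (Wen et al., 2023; Arora et al., 2022). With one sample per step, SAM reduces the trace instead. ③ An analysis of one teacher cannot tell whether another would succeed.

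We therefore optimize over all teachers. Our contributions are the following.

- We find the exact worst-case sharpness ratio of federated distillation on diagonal linear networks (Theorem 3.1). With one local step it is $M/N$. With plain averaging and $1/N+1/K<1$ it is infinite, even under full participation.
- We identify the server learning rates for which the ratio is one. For these, `FedAMT` descends global sharpness on general networks, including through eigenvalue collisions (Theorem 3.3).
- We show that large steps and short momentum do not remove the one-step obstruction (Proposition 4.1), while the dual variables of `FedGMT` remove it for all $N$ and $K$ (Theorem 4.2).

## 2. A Closer Look at Trajectory Losses

This section defines the class of methods and explains the mechanism behind the results. Appendix A discusses related work.

### 2.1. Preliminaries

**Global sharpness.** There are $M\ge2$ clients. Client $m$ has labels $y_m$, and $f_m(w)$ is the smooth vector of network outputs on its inputs. Stack these into $y,f(w)\in\mathbb R^n$ and put

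$$r=f-y,\qquad \mathcal L=\frac{\|r\|^2}{2M},\qquad J=Df,\qquad G=JJ^\top,\qquad S=\frac{\lambda_{\max}(G)}M .$$

Let $\Gamma=\{w:r(w)=0,\ \operatorname{rank}J(w)=n\}$, which we assume is nonempty. On this manifold of minimizers, $S=\lambda_{\max}(\nabla^2\mathcal L)$. Let $S^*=\inf_\Gamma S$, and let $\operatorname{grad}$ denote the gradient along $\Gamma$. For $s\in\mathbb R^n$, $s_m$ is the block of client $m$, padded with zeros when needed. No similarity between clients is assumed.

**Distillation runs.** In round $t$, a cohort $A^t$ of $N$ clients starts from $w_{m,0}=w^t$, and

$$w_{m,k+1}=w_{m,k}-\eta\nabla(\ell_m^t\circ f_m)(w_{m,k}),\qquad w^{t+1}=w^t+\frac{\eta_g}N\sum_{m\in A^t}(w_{m,K}-w^t).\tag{1}$$

The cohorts and the output losses $\ell_m^t$ are arbitrary. They may depend on the whole history and on every client's data. This covers a task loss plus a divergence from any teacher, with any weight and temperature. In particular, it covers the loss of `FedGMT` when the dual variables are switched off.

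A run is *$B$-bounded* if all iterates have norm at most $B$, and the first two derivatives of each $\ell_m^t$ are bounded by $B$ on the convex hull of the outputs visited in that round.

**Diagonal networks.** These are the models $f(w)=X(w\odot w)$ with positive weights, where $X$ has full row rank and $y\ne0$. They include the usual parametrization $w_+\odot w_+-w_-\odot w_-$. Here $S$ is convex in $w\odot w$, so a failure to flatten cannot be blamed on spurious local minima.

### 2.2. Rethinking the Role of the Teacher

Every local gradient in (1) has the form $J_m^\top s_m$, and the teacher only chooses $s_m$. Such a vector is normal to $\Gamma$. Motion toward a flatter minimizer is therefore a second-order effect.

**Motivation.** Let each client of a cohort take steps $+h\nabla\varphi_m$ for one round and $-h\nabla\varphi_m$ for the next, where $\varphi_m=\langle s_m,f\rangle$. Put $\varphi=\sum_{m\in A}\varphi_m$ and

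$$\kappa=\frac{K\eta_g}N,\qquad \theta=\frac{K-1}{\kappa}=\frac{N(K-1)}{K\eta_g}.$$

By Taylor expansion, one round moves the model by

$$\pm\kappa h\nabla\varphi+\tfrac12\kappa(K-1)h^2\sum_{m\in A}\nabla^2\varphi_m\nabla\varphi_m+O(h^3).$$

The second round starts $\kappa h\nabla\varphi+O(h^2)$ away from the first. Together they move the model by

$$-\frac{\kappa^2h^2}{2}\,\nabla\Big[\|\nabla\varphi\|^2-\theta\sum_{m\in A}\|\nabla\varphi_m\|^2\Big]+O(h^3).\tag{2}$$

Thus the server step flattens the cohort, while client drift sharpens its members. Sampling gives the diagonal blocks of $G$ too much weight relative to the cross-client blocks, and the right amount of drift cancels the excess. Table 1 summarizes the outcome.

*Table 1.* The worst-case ratio $S/S^*$ for the best teacher on diagonal networks, with $\theta^*=(M-N)/(M-1)$.

| Update | Ratio |
|---|---|
| One local step | $M/N$ |
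| Too little drift: $\theta<\theta^*$ | $M(1-\theta)/(N-\theta)$ |
| Balanced: $\theta^*\le\theta<1$ | $1$ |
| Too much drift: $\theta>1$ | $\infty$ |
| One local step with momentum $\omega$ | at least $\frac{(1-\omega)M}{(1+\omega)N}$ |
| ADMM dual variables, started on $\Gamma$ | $1$ |

## 3. Main Results and Proposed Method: FedAMT

### 3.1. The Price of Global Flatness

Define

$$P=\max\Big\{1,\frac{M(1-\theta)}{N-\theta}\Big\}\quad\text{if }\theta<1,\qquad P=\infty\quad\text{if }\theta>1.$$

**Theorem 3.1.** *Fix $M,N,K$ and $\eta_g>0$ with $\theta\ne1$.*

*(a) If $1<P'<P$, there are a diagonal network and $\delta,\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0)$ and every $B$, there is $\eta_0>0$ such that every $B$-bounded run from $w^0=\alpha\mathbf 1$ with $\eta\le\eta_0$ satisfies*

$$S(w^t)\ge P'S^*\quad\text{in every round with }\mathcal L(w^t)\le\delta .$$

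*(b) Let $\theta<1$. For every diagonal network, positive $w^0$ and $\delta>0$, there is $B$ with the following property. For all small $\eta$, some choice of teachers produces, with probability at least $1-\delta$, a $B$-bounded run ending at a point with $\mathcal L\le\delta$ and $S\le(P+\delta)S^*$. The cohorts are uniformly random and are kept for at most two rounds.*

**Remark 3.2.** In (a), $\eta_0$ does not depend on the number of rounds, so training longer does not help. For $K\ge2$ and $N<M$, we have $P=1$ exactly when

$$\frac{N(K-1)}K<\eta_g\le\frac{N(K-1)}K\cdot\frac{M-1}{M-N}.$$

For $M=100$, $N=10$ and $K=50$, this window is $9.8<\eta_g\le10.78$. Plain averaging has $\eta_g=1$.

### 3.2. Building the Teacher from the Trajectory

Let $\theta<1$, and put $\chi_0=(1-\theta^*)/(1-\theta)$ and $\chi=\min\{1,\chi_0\}$.

A *probe pair* with probe $s\in\mathbb R^n$ draws a uniform cohort and independent signs $\epsilon_m$ of mean $\bar\epsilon=\min\{1,\chi_0^{-1/2}\}$. It then runs two rounds with this cohort and the losses

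$$\tfrac12\|f_m(w)-y_m\|^2+\tfrac12\|f_m(w)-\tau_m\|^2,\qquad \tau_m=f_m(w^t)\pm\eta\epsilon_ms_m.\tag{3}$$

The sign is $+$ in the first round and $-$ in the second.

In the balanced window, the targets can be the predictions of a model formed from past global updates. This gives `FedAMT` (**Fed**erated learning with **A**lternating **M**odel **T**rajectory).

**Algorithm 1** `FedAMT`

**Input:** model $w$, rates $\eta,\eta_g$ with $\theta^*\le\theta<1$, and $R=\sqrt{\log(1/\eta)}$.

For $i=0,1,2,\dots$:

1. If $\lceil R/\eta\rceil$ divides $i$, draw a uniform unit vector $v$.
2. Draw a cohort and signs as above.
3. Run one round from $w$ with the loss (3) and $\tau_m=f_m(w+\eta\epsilon_mv)$, obtaining $w'$.
4. Run one round from $w'$ with $\tau_m=f_m(w'-\eta\epsilon_mv)$, obtaining $w''$.
5. Replace $v$ by the normalization of $v+(w'-w)/\eta$, and replace $w$ by $w''$.

Each local step uses one backward pass. As in `FedGMT`, the server broadcasts two vectors and each client returns one. Clients keep no state between pairs. If $\theta=\theta^*$, all signs are $+1$ and the clients share one teacher.

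### 3.3. Convergence Analysis

Let $G_{\rm diag}$ retain the within-client blocks of $G$. Define

$$G_\chi=\chi G+(1-\chi)G_{\rm diag},\qquad \Psi(z,s)=s^\top G_\chi(z)s-\tfrac12\|s\|^4,$$

$$F_\chi(z)=\max_s\Psi(z,s)=\tfrac12\lambda_{\max}(G_\chi(z))^2 .$$

Cauchy–Schwarz gives $G\preceq MG_{\rm diag}$, and direct substitution gives $\chi+(1-\chi)/M=1/P$. Hence, on every network,

$$\lambda_{\max}(G)/P\le\lambda_{\max}(G_\chi)\le\lambda_{\max}(G).\tag{4}$$

Let $\partial F_\chi(z)$ be the convex hull of $\operatorname{grad}\Psi(z,s)$ over the maximizers $s$. The *subgradient flow* is

$$\dot Z(t)\in-\partial F_\chi(Z(t)),\qquad Z(t)\in\Gamma .\tag{5}$$

The right side is upper semicontinuous with nonempty compact convex values, so solutions exist locally (Aubin & Cellina, 1984). When $\chi=1$, (5) is the subgradient flow of the global sharpness $S$, up to a change of time. Let $\pi$ be the nearest-point projection onto $\Gamma$.

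**Theorem 3.3.** *Let $f$ be any smooth network, let $\theta<1$, and let $Z$ solve (5) on $[0,T]$. Put $\Delta=\kappa^2N(1-\theta)\eta^4/(2M)$. As $\eta\to0$,*

$$\max_{i\le T/\Delta}\|w^{2i}-Z(i\Delta)\|\to0\quad\text{in probability}$$

*in each of the following cases.*

*(i) The run consists of probe pairs whose probes maximize $\Psi(\pi(w^{2i}),\cdot)$, and $w^0\to Z(0)$ in probability.*

*(ii) We have $\theta^*\le\theta<1$, and the run is Algorithm 1 from $w^0=Z(0)$.*

No assumption is made on the multiplicity of the top eigenvalue. Theorems 3.1 and 3.3 are proved in Appendices B and C.

## 4. Further Analysis

**Large steps and momentum.** The case $K=1$ is also centralized training with batches of $N$ out of $M$ examples. Here the obstruction survives both changes.

**Proposition 4.1.** *Let $K=1$.*

*(a) Theorem 3.1(a) holds for every run whose weights remain positive, with no restriction on $\eta$ or $B$.*

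*(b) Add $\omega(w^t-w^{t-1})$ to the server update, where $0<\omega<1$ and $w^{-1}=w^0$. Then Theorem 3.1(a) holds with $P$ replaced by $(1-\omega)M/((1+\omega)N)$.*

Momentum therefore needs a memory of $\Omega(M/N)$ rounds before it can close the gap.

**Impact of the dual variables.** In `FedGMT`, the local step is $w\leftarrow w-\eta(g-u_m)$. Let $\bar g_m$ be the mean of client $m$'s $K$ gradients, let $u=\frac1M\sum_mu_m$, and let $h=\eta K/\beta$, where $\beta$ is the ADMM penalty coefficient. A round then reads

$$u_m^+=u_m+h(\bar g_m-u_m)\quad(m\in A),\qquad w^+=w-\frac{h\beta}N\sum_{m\in A}(\bar g_m-u_m)-\beta u^+.\tag{6}$$

**Theorem 4.2.** *Fix any $N,K\ge1$ and $h\in(0,1/2]$. On any smooth network, let $Z$ solve (5) on $[0,T]$ with $\chi=1$. Run (6) from $w^0=Z(0)$ and $u_m=0$, with independent uniform cohorts. For every $\delta>0$ and all small $\eta$, there are teachers for which, after a linear change of time, the global model stays within $\delta$ of $Z$ on $[0,T]$ with probability at least $1-\delta$.*

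The proof is in Appendix D. By Appendix C.3, this flow approaches $S^*$ on diagonal networks. Thus the dual variables, which were introduced for consistency, make flat minima reachable that no teacher reaches without them. The theorem uses an oscillating teacher and makes no claim about the moving average.

## 5. Conclusion

Whether distillation can guarantee a globally flat minimum is decided by the aggregation rule. Without dual variables, the exact price is $P$. When $P=1$, a teacher built from the trajectory descends global sharpness.

The results have limits. Except in Proposition 4.1(a), the local learning rate is small. The positive results are asymptotic, and they use the squared loss, interpolation and full local gradients. The boundary $\theta=1$ is left open. The case $\theta>1$ needs each local loss to be fixed within a round, whereas the finite lower bound also allows a fresh loss at every step. We make no claim about test error.

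# Appendix

## A. Related Work

Sun & Tao (2026) and Xiao et al. (2026) study the mismatch between local and global SAM perturbations. Li et al. (2022), Gu et al. (2023) and Ahn et al. (2024) analyze the flattening caused by particular kinds of noise. Wen et al. (2023) and Arora et al. (2022) track the top-eigenvalue flow under an eigengap. These works concern specific objectives or algorithms. We know of no earlier bound on global sharpness that holds for all teachers, nor of an earlier identification of the window in Remark 3.2.

Several tools are borrowed. The first term of (2) is the implicit gradient regularization of Barrett & Dherin (2021). The opposite sign of the local-step term appears in Nichol et al. (2018) and Lim et al. (2025). Obtaining a steady force from an oscillating one is the principle of Kapitza's pendulum, and step 5 of Algorithm 1 is the rule of Oja (1982). Our lower bounds use conservation laws broken by finite steps (Kunin et al., 2021). The logarithmic coordinates and the entropy argument for diagonal networks follow Woodworth et al. (2020) and Even et al. (2023).

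## B. Proof of the Lower Bounds

In this appendix each client has one example, with label $1$. We write $a_j$ for the coordinates of $w$, so that $f_m=\sum_jX_{mj}a_j^2$. Constants in $O(\cdot)$ may depend on $X,B,M,N,K,\eta_g,\omega$, but not on $\eta$ or the number of rounds.

### B.1. One Round

For $m$ in the cohort, put

$$g_{mk}=2\eta(\ell_m^t)'(f_m(w_{m,k})),\qquad s_m=\frac{\eta_g}N\sum_kg_{mk},\qquad q_m=\frac{\eta_g}N\Big[\sum_kg_{mk}^2-\frac1K\Big(\sum_kg_{mk}\Big)^2\Big].$$

Set $s_m=q_m=0$ for the other clients. Then $g_{mk}=O(\eta)$, and $q_m\ge0$ by Cauchy–Schwarz. Write $E=\|s\|^2+\sum_mq_m$.

Client $m$ multiplies $a_j$ by $\prod_k(1-X_{mj}g_{mk})$. Expanding this product, the server multiplies $a_j$ by

$$1-\sum_mX_{mj}s_m+\tfrac12\sum_mX_{mj}^2(\theta s_m^2-q_m)+O(\eta E).$$

The weights therefore stay positive for small $\eta$, and

$$\log\frac{a_j^+}{a_j}=-\sum_mX_{mj}s_m-\tfrac12\Big(\sum_mX_{mj}s_m\Big)^2+\tfrac12\sum_mX_{mj}^2(\theta s_m^2-q_m)+O(\eta E).\tag{7}$$

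### B.2. Proof of Theorem 3.1(a)

**Case $\theta<\theta^*$.** Choose $b$ with $(N-\theta)/(1-\theta)<b<M/P'$, so that $1<b<M$. Let

$$f_m=a_0^2+ba_m^2,\qquad Q=\log a_0-\frac1b\sum_{m=1}^M\log a_m .$$

Then $G=4a_0^2\mathbf 1\mathbf 1^\top+4b^2\operatorname{diag}(a_m^2)$, so $S\ge4a_0^2$ everywhere. On $\Gamma$ we have $S=4a_0^2+4b(1-a_0^2)/M$, which gives $S^*=4b/M$.

The linear terms of (7) cancel in $Q$, leaving

$$2(Q^+-Q)=\big(\theta+b(1-\theta)\big)\|s\|^2-\Big(\sum_ms_m\Big)^2+(b-1)\sum_mq_m+O(\eta E).$$

At most $N$ entries of $s$ are nonzero, so $(\sum_ms_m)^2\le N\|s\|^2$. Since $\theta+b(1-\theta)>N$ and $b>1$, $Q$ never decreases when $\eta$ is small. Starting from $\alpha\mathbf 1$, we obtain in every round

$$\prod_{m=1}^Ma_m\le a_0^{\,b}\,\alpha^{M-b}.$$

Suppose $\mathcal L\le\delta\le1/(2M)$. Then $|f_m-1|\le\sqrt{2M\delta}$ and $a_0^2\le2$. Hence $\min_{m\ge1}a_m=o(1)$ as $\alpha\to0$, uniformly over rounds and runs. For the minimizing client, this forces $a_0^2\ge1-\sqrt{2M\delta}-o(1)$. Therefore

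$$S/S^*\ge\frac Mb\big(1-\sqrt{2M\delta}-o(1)\big),$$

which exceeds $P'$ for small $\delta$ and $\alpha$. We did not use that the loss is fixed within a round.

**Case $\theta>1$.** Choose $b>P'$, and let

$$f_m=ba_m^2+a_{M+m}^2,\qquad Q=\sum_{m=1}^M\big(b^{-1}\log a_m-\log a_{M+m}\big).$$

Now $G=4\operatorname{diag}(b^2a_m^2+a_{M+m}^2)$ and $S^*=4/M$.

The bound on $(\ell_m^t)''$ gives $|g_{m,k+1}-g_{mk}|=O(\eta)|g_{mk}|$, so $q_m=O(\eta^2)s_m^2$. By (7),

$$2(Q^+-Q)=\big((\theta-1)(b-1)+O(\eta)\big)\|s\|^2\ge0 .$$

Initially $Q=M(1-1/b)\log(1/\alpha)$, which tends to infinity as $\alpha\to0$. If $\mathcal L\le\delta\le1/(2M)$, all weights are at most $\sqrt2$, so some $a_{M+m}$ is $o(1)$. For this client, $ba_m^2\ge1-\sqrt{2M\delta}-o(1)$. Thus $S/S^*\ge b(1-\sqrt{2M\delta}-o(1))>P'$ for small $\delta$ and $\alpha$. ∎

### B.3. Proof of Proposition 4.1

We use the first network of B.2. It suffices to prove $Q(w^t)\ge Q(w^0)-1$, since the rest of that argument then applies.

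**(a)** Take $b=N$. A round multiplies each active $a_m$ by $1-Ns_m>0$. It multiplies $a_0$ by $1-\sum_ms_m$, the arithmetic mean of these $N$ factors. The AM–GM inequality gives $Q^+\ge Q$.

**(b)** Put $N'=N(1+\omega)/(1-\omega)$ and choose $N'<b<M/P'$. The relative increments $p_j^t=a_j^{t+1}/a_j^t-1$ satisfy

$$p_j^t=\frac{\omega p_j^{t-1}}{1+p_j^{t-1}}-(X^\top s^t)_j ,$$

so they are $O(\eta)$ by induction. Sum over $t<T$, and let $\|\cdot\|_2$ be the norm over these rounds. Expanding the fraction and $\log(1+p_j^t)$ gives

$$(1-\omega)\log\frac{a_j^T}{a_j^0}=-\sum_t(X^\top s^t)_j-\Big(\frac{1+\omega}2+O(\eta)\Big)\|p_j\|_2^2+O(\eta).\tag{8}$$

Define $\hat p_j^t=\omega\hat p_j^{t-1}-(X^\top s^t)_j$, starting from zero. Young's convolution inequality gives $\|p_j-\hat p_j\|_2=O(\eta)\|p_j\|_2$. By linearity, $\hat p_0=b^{-1}\sum_{m\ge1}\hat p_m$.

Let $k_m(t)$ be the number of rounds since client $m$ was last selected. Clients not yet selected have $\hat p_m^t=0$ and are omitted. At most $N$ clients share each value of $k_m(t)$, so Cauchy–Schwarz gives

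$$\Big(\sum_m\hat p_m^t\Big)^2\le\frac N{1-\omega}\sum_m\omega^{-k_m(t)}(\hat p_m^t)^2 .$$

Between selections, $\hat p_m^t$ decays by the factor $\omega$. Also $\sum_{k<l}\omega^k\le(1+\omega)\sum_{k<l}\omega^{2k}$ for every $l$. Summing over $t$ therefore yields

$$\|\hat p_0\|_2^2\le\frac{N'}{b^2}\sum_m\|\hat p_m\|_2^2 .$$

The linear terms of (8) cancel in $Q$. Since $N'<b$, the quadratic terms contribute a nonnegative amount for small $\eta$. Hence $Q(w^T)\ge Q(w^0)-O(\eta)$, uniformly in $T$. ∎

## C. Proof of the Upper Bounds

We work in a small, relatively compact tubular neighborhood of $Z([0,T])$. There $\pi$ is smooth, $G$ is uniformly positive definite, and $\|w-\pi(w)\|$ is comparable to $\|r(w)\|$. Since $D\pi\,J^\top$ vanishes on $\Gamma$,

$$D\pi(w)J(w)^\top=O(\|r(w)\|).\tag{9}$$

All probes lie in a fixed bounded set. The constants $c,C>0$ and those in $O(\cdot)$ do not depend on $\eta$. We write $F=F_\chi$ and $\operatorname{gap}(z,s)=F(z)-\Psi(z,s)$.

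### C.1. Two Lemmas

**Lemma C.1.** *Let a probe pair start at $w$, with small residual $r$, and produce $w',w''$. Allow its targets to differ from (3) by $O(\eta^2+\eta\|r\|)$. Put $z=\pi(w)$, $z''=\pi(w'')$ and $\mu=\|r\|+\eta^2$. Then*

$$\mathbb E[z''-z]=-\Delta\operatorname{grad}\Psi(z,s)+O(\eta\mu^2),\qquad z''-z=O(\eta^4+\eta\mu^2),\tag{10}$$

$$\mathbb E\|r(w'')\|^2\le(1-c\eta)\|r\|^2+C\eta^5,\tag{11}$$

$$w'-w=\kappa\eta^2\sum_{m\in A}\epsilon_mJ_m(z)^\top s_m+O(\eta\mu).\tag{12}$$

*Proof.* Let $\varphi_m=\epsilon_m\langle s_m,f\rangle$. By induction over the steps, all iterates of the pair lie within $O(\eta^2+\eta\|r\|)$ of $w$. A local step at $\tilde w$ therefore equals

$$\pm\eta^2\nabla\varphi_m(\tilde w)-\eta J_m(w)^\top\big[r_m+O(\eta^2+\eta\|r\|)\big]+O(\eta\mu^2).$$

This gives (12).

The last two terms displace the iterates by $O(\eta\mu)$, which changes the first term by $O(\eta^3\mu)=O(\eta\mu^2)$. We may thus apply (2) with $h=\eta^2$:

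$$w''-w=-\tfrac12\kappa^2\eta^4\nabla\langle W,G\rangle(w)+J(w)^\top\xi+O(\eta\mu^2),\tag{13}$$

where, with $\hat s=\sum_{m\in A}\epsilon_ms_m$,

$$W=\hat s\hat s^\top-\theta\sum_{m\in A}s_ms_m^\top,\qquad \xi=-2\kappa\eta\sum_{m\in A}r_m+O(\eta^3+\eta^2\|r\|).$$

In $\mathbb EW$, each term $s_ms_m^\top$ has coefficient $N(1-\theta)/M$. Each cross term $s_ms_{m'}^\top$ has coefficient

$$\frac{N(N-1)}{M(M-1)}\bar\epsilon^2=\frac{N(1-\theta)}M\chi .$$

Hence $\mathbb E\langle W,G\rangle=\frac NM(1-\theta)s^\top G_\chi s$. Expanding $\pi$ and using (9) with $\xi=O(\eta\mu)$ proves (10).

Finally, (13) gives

$$r(w'')=r-2\kappa\eta G\sum_{m\in A}r_m+O(\eta^3+\eta^2\|r\|+\eta\|r\|^2).$$

Square this, and use $\mathbb E\sum_{m\in A}r_m=Nr/M$, the lower bound on $G$, and Young's inequality. This proves (11). ∎

**Lemma C.2.** *Let $\Delta>0$, let $z_i\in\Gamma$ and $s_i$ be adapted, and put $e_i=z_i-Z(i\Delta)$. Let $\tau\le T/\Delta$ be a stopping time before which $\|e_i\|$ is at most a small constant. Define*

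$$\zeta_i=\mathbb E_i[z_{i+1}-z_i]+\Delta\operatorname{grad}\Psi(z_i,s_i),$$

*where $\mathbb E_i$ is conditional expectation. Then*

$$\mathbb E\|e_\tau\|^2\le C\Big(\|e_0\|^2+\Delta+\mathbb E\sum_{i<\tau}\big[\Delta\operatorname{gap}(z_i,s_i)+\|\zeta_i\|+\|z_{i+1}-z_i\|^2\big]\Big).$$

*Proof.* For $z,z'\in\Gamma$, the component of $z'-z$ normal to $\Gamma$ at $z$ is $O(\|z'-z\|^2)$. Taylor expansion of $\Psi(\cdot,s)\le F$ gives

$$F(z')\ge F(z)-\operatorname{gap}(z,s)+\langle\operatorname{grad}\Psi(z,s),z'-z\rangle-C\|z'-z\|^2.\tag{14}$$

By averaging, (14) holds with zero gap for every element of $\partial F(z)$. Apply it once at $z_i$ and once at $Z(t)$, and add:

$$\langle z_i-Z(t),-\operatorname{grad}\Psi(z_i,s_i)-\dot Z(t)\rangle\le\operatorname{gap}(z_i,s_i)+C\|z_i-Z(t)\|^2 .$$

Integrate over $[i\Delta,(i+1)\Delta]$, on which $Z$ moves by $O(\Delta)$. For $i<\tau$ this gives

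$$\mathbb E_i\|e_{i+1}\|^2\le(1+C\Delta)\|e_i\|^2+C\big(\Delta^2+\Delta\operatorname{gap}(z_i,s_i)+\|\zeta_i\|+\mathbb E_i\|z_{i+1}-z_i\|^2\big).$$

Gronwall's inequality for the stopped sequence proves the claim. ∎

### C.2. Proof of Theorem 3.3

Condition on $w^0$. Put $z_i=\pi(w^{2i})$, $r_i=r(w^{2i})$ and $\mu_i=\|r_i\|+\eta^2$. Fix a small $\delta$. Let $\tau$ be the first $i$ with $\|r_i\|>\delta$ or $\|e_i\|>\delta$, capped at $\lfloor T/\Delta\rfloor=O(\eta^{-4})$. Summing (11) gives

$$\mathbb E\|r_\tau\|^2+\eta\,\mathbb E\sum_{i<\tau}\mu_i^2=O(\|r_0\|^2+\eta).\tag{15}$$

By (10), (15), Lemma C.2 and Markov's inequality, it remains to show that

$$\mathbb E\sum_{i<\tau}\Delta\operatorname{gap}(z_i,s_i)\to0.\tag{16}$$

In case (i), every gap is zero.

In case (ii), $\chi=1$, and Taylor expansion shows that the targets satisfy Lemma C.1 with $s_i=J(z_i)v_i$. Write $\Lambda=\lambda_{\max}(G)$. For $s=Jv$ with $\|v\|=1$, we have $s^\top Gs\ge\langle v,J^\top s\rangle^2=\|s\|^4$. Therefore

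$$\operatorname{gap}(z,Jv)\le\Lambda\big(\Lambda-\|Jv\|^2\big).\tag{17}$$

By (12), with Jacobians evaluated at $z_i$,

$$v_{i+1}=v_i+\kappa\eta(I-v_iv_i^\top)\sum_{m\in A}\epsilon_mJ_m^\top J_mv_i+O(\mu_i).$$

Consider the period starting at a restart $i_0$. Freeze $J=J(z_{i_0})$, put $c_1=\kappa N\bar\epsilon/M>0$, and let $\hat v(t)$ be the normalization of $e^{c_1tJ^\top J}v_{i_0}$. The recursion above is a stochastic Euler scheme for

$$\dot{\hat v}=c_1(I-\hat v\hat v^\top)J^\top J\hat v .$$

Let $U$ be the sum of $\mu_i$ over the indices $i<\tau$ in this period. By (10), $z_i$ moves by $O(U)$ during the period. The martingale increments are $O(\eta)$, so Doob's and Gronwall's inequalities give

$$\mathbb E\max_i\|v_i-\hat v((i-i_0)\eta)\|\le Ce^{CR}(\sqrt\eta+\mathbb EU),\tag{18}$$

where the maximum is over the same indices.

For any top unit eigenvector $v^*$ of $J^\top J$,

$$c_1\int_0^R\|J\hat v\|^2dt=\log\|e^{c_1RJ^\top J}v_{i_0}\|\ge c_1R\Lambda+\log|\langle v^*,v_{i_0}\rangle| .$$

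The last term has a finite expectation that depends only on the dimension. Hence the nonnegative function $\Lambda-\|J\hat v\|^2$ has expected time average $O(1/R)$.

By (15) and Cauchy–Schwarz, $\mathbb E\sum_{i<\tau}\mu_i=O(\eta^{-2})$. Summing (17) and (18) over the periods bounds the left side of (16) by

$$C\big(1/R+e^{CR}(\sqrt\eta+R\eta)\big).$$

This tends to zero for $R=\sqrt{\log(1/\eta)}$. ∎

### C.3. Proof of Theorem 3.1(b)

Write $x=w\odot w$. For a positive $z'\in\Gamma$, put $x'=z'\odot z'$ and

$$\mathcal D(x)=\sum_j\Big(x_j'\log\frac{x_j'}{x_j}-x_j'+x_j\Big).$$

The sublevel sets of $\mathcal D\ge0$ are compact subsets of the open positive orthant.

**Reaching $\Gamma$.** Along the gradient flow of $\mathcal L$, we have $\frac d{dt}\log x=-\frac4MX^\top r$ and $\dot{\mathcal D}=-\frac4M\|r\|^2$. The flow from $w^0$ therefore stays in a compact set and has a limit point $z_0\in\Gamma$.

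Rounds with no teacher and uniform cohorts form a stochastic Euler scheme for this flow. They converge to it in probability on bounded time intervals. We can thus choose warm-up lengths whose endpoints converge in probability to $z_0$ as $\eta\to0$.

**Descending along $\Gamma$.** Let $Z$ solve (5) from $z_0$. Applying (14) at times just before and after $t$ gives $\frac d{dt}F(Z)=-\|\dot Z\|^2$ almost everywhere.

Since $\Psi$ is affine in $x$, the function $F$ is convex in $x$. In these coordinates, (5) reads $\frac d{dt}\log x=-4(g+X^\top\nu)$, for a subgradient $g$ of $F$ and a multiplier $\nu$. Because $Xx=Xx'$,

$$\dot{\mathcal D}=-4\langle g,x-x'\rangle\le-4\big(F(Z)-F(z')\big).$$

So $\mathcal D$ grows at most linearly, the solution exists for all time, and

$$F(Z(T))\le F(z')+\frac{\mathcal D(z_0\odot z_0)}{4T}.$$

Thus $F(Z(T))\to\inf_\Gamma F$. By (4), $\limsup_TS(Z(T))\le PS^*$. Also $S^*>0$, because $\operatorname{tr}G$ is bounded away from zero on $\{x\ge0:Xx=y\}$.

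Choose $T$ large and apply Theorem 3.3(i) after the warm-up. With probability tending to one, the run stays in a fixed compact set, on which its quadratic losses have bounded derivatives. This provides $B$. ∎

## D. Proof of Theorem 4.2

**A change of variables.** Put $\varrho=hN/M$, $c_0=(1-h-\varrho)/\varrho\ge0$ and $x=w-c_0\beta u$. By (6),

$$x^+=x-\beta\Big(u+\frac1N\sum_{m\in A}(\bar g_m-u_m)\Big),\qquad \mathbb E[x^+-x]=-\frac\beta M\sum_m\bar g_m .\tag{19}$$

Here the expectation is over the cohort, and $\bar g_m$ is the mean gradient that client $m$ would compute if selected. Note that $\beta=\eta K/h$ is of order $\eta$.

**The teachers.** Fix a large integer $R$ and divide time into blocks of $2R$ rounds. Let $x_0$ be the value of $x$ at the start of a block. Put $z=\pi(x_0)$, $r=r(x_0)$ and $\mu=\|r\|+\eta^2$, and let $s$ maximize $\Psi(z,\cdot)$. Use the loss (3) with $\tau_m=f_m(w^t)+\sigma_t\eta s_m$, where $\sigma_t=1$ in the first half of the block and $\sigma_t=-1$ in the second.

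Stop when $\|r\|>\eta$, or when $z$ is more than $\delta/2$ from the flow. Below, $O_R$ allows dependence on $R$, while $O$, $c$ and $C$ do not. We take $\eta$ small in terms of $R$.

**One block.** Each dual variable is a convex combination of zero and earlier gradients. By induction, all gradients and dual variables are $O(\eta)$ before stopping, and all iterates of a block are within $O_R(\eta^2)$ of $x_0$. With $\varphi_m=\langle s_m,f\rangle$, a local gradient at $\tilde w$ equals

$$-\sigma_t\eta\nabla\varphi_m(\tilde w)+J_m(x_0)^\top\big(r_m+O_R(\eta^2)\big)+O_R(\eta^2\mu).\tag{20}$$

Within a half-block, this is a fixed vector up to $O_R(\eta^2)$. Each visit contracts $u_m$ toward that vector by the factor $1-h$. Hence, $j$ rounds into a half-block,

$$\mathbb E\|\bar g_m-u_m\|^2=O\big(\eta^2(1-\varrho)^j\big)+O_R(\eta^4).\tag{21}$$

Let $\bar\varphi=\frac1M\sum_m\varphi_m$. Using $w=x+c_0\beta u$ and (19)–(21), every local iterate of round $t$ satisfies

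$$\mathbb E\tilde w-x_0=\beta\eta\Big(\sum_{t'<t}\sigma_{t'}-c_0\sigma_t\Big)\nabla\bar\varphi(x_0)+O\big(\eta^2(1-\varrho)^{j/2}\big)+O_R(\eta\mu).$$

Expand $\nabla\varphi_m$ in (20) around $x_0$, insert this mean, and sum (19) over the block. We have $\sum_t\sigma_t=0$, $\sum_{t'<t}\sigma_{t'}\sigma_t=-R$ and $\|\nabla\bar\varphi\|^2=s^\top Gs/M^2$. With $\Delta=R(c_0+\frac12)\beta^2\eta^2/M^2$, the result is

$$\mathbb E[x_{2R}-x_0]=-\Delta\nabla(s^\top Gs)-J^\top\Big(\frac{2R\beta}Mr+O_R(\eta^3)\Big)+O(\eta^4)+O_R(\eta^3\mu),\tag{22}$$

with all derivatives at $x_0$. By (21), the martingale part of $x_{2R}-x_0$ has second moment $O(\eta^4)$. The predictable part is $O_R(\eta\mu)$, so

$$\mathbb E\|x_{2R}-x_0\|^2=O(\eta^4+\eta\|r\|^2).\tag{23}$$

Now expand $r$ and $\pi$, using (9), (22), (23) and Young's inequality. In the notation of Lemma C.2,

$$\mathbb E\|r^+\|^2\le(1-cR\eta)\|r\|^2+C\eta^4,\qquad \|\zeta\|+\mathbb E\|z^+-z\|^2=O(\eta^4+R\eta\|r\|^2).\tag{24}$$

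**Summing over blocks.** There are $O(1/(R\eta^4))$ blocks, and the initial residual is zero. The first part of (24) gives $R\eta\,\mathbb E\sum\|r\|^2=O(1/R)$. The second part and Lemma C.2 then give

$$\mathbb E\|e_\tau\|^2=O(1/R+\Delta).$$

It remains to bound the probability of stopping through $\|r\|>\eta$. Let $V=\|r\|^2$. Since $r^+-r=O_R(\eta^2)$, we have $(V^+-V)^2=O_R(\eta^4V+\eta^8)$. Expanding the fourth power and using (24),

$$\mathbb E(V^+)^4\le V^4-c\eta V^4+O_R(\eta^4V^3+\eta^8V^2+\eta^{16})\le V^4+O_R(\eta^{13}).$$

Optional stopping and Markov's inequality bound this probability by $O_R(\eta^{13}\eta^{-4}\eta^{-8})=O_R(\eta)$.

Before stopping, every global model is within $O_R(\eta)$ of the current $z$. Choosing $R$ large and then $\eta$ small completes the proof. ∎
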